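\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newcommand{\DE}{\Delta_{\mathsf E}}
\newcommand{\DN}{\bar\Delta_{\mathsf E}}
\newcommand{\Cm}{C_{\mathsf{max}}}
\newcommand{\A}{\mathcal A}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Exact Energy Loss Asymptotics Below Capacity for Sampled Harvesting Functions of Smoothness at Least Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In simultaneous information and energy transmission, Seo and Varshney showed that knowing a harvesting function with $\lambda$ bounded derivatives only at $m$ equally spaced points costs $O(m^{-\lambda})$ in delivered energy. This paper finds the exact leading constant for $\lambda\ge3$, at every rate below capacity, for every channel with input in $[0,1]$ whose mutual information is continuous in the input distribution. Under the same conditions we find the exact constant for the best non-adaptive placement of the samples. It is determined by the Favard constant and by the largest R\'enyi entropy of an input that supports the rate, and equal spacing never attains it. For samples in Gaussian noise, the loss has order $(\log m/m)^{\lambda/(2\lambda+1)}$, which corrects an earlier claim, and we again find both constants. For $\lambda\le2$ the same orders hold, with upper and lower constants within a factor of two.
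\end{abstract}

\section{Introduction}
A transmitter in simultaneous information and energy transmission (SIET) uses one codebook both to carry a message and to power the receiver \cite{Varshney2008}. The best codebook depends on the harvesting function $\beta$, which gives the energy collected from each input symbol. For a real circuit this function is measured at finitely many inputs. One therefore wants to know how much energy is lost with $m$ measurements, and where they should be taken.

Seo and Varshney \cite{SV} posed the first question, following work of Niesen, Shah, and Wornell on sampled distortion measures \cite{NSW}. Their main result \cite[Thm.~4]{SV} concerns functions on $[0,1]$ whose derivatives up to order $\lambda$ are bounded by $K$. It states that the worst-case energy loss $\DE(R)$ at rate $R$ is $O(m^{-\lambda})$ for equally spaced noiseless samples. They give a lower bound of that order under conditions on the optimal input distribution \cite[Thm.~7]{SV}. Seo and Kim \cite{SK} later obtained order bounds for harvesting functions of bounded variation, with inputs restricted to have bounded density. Neither paper finds a leading constant or optimizes the sample points.

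The goal of this work is to do both. Suppose that mutual information is continuous in the input distribution, that $R$ is below capacity, and that $\lambda\ge3$. We prove that
\begin{align*}
m^\lambda\DE(R)&\to 2K\big[\kappa+(\kappa^+-\kappa)\mu(R)\big] &&\text{for equally spaced samples,}\\
m^\lambda\DE^*(R)&\to 2K\kappa\,\exp\Big(\lambda\sup_{I(X;Y)\ge R}h_{1/(\lambda+1)}(X)\Big) &&\text{for the best samples fixed in advance.}
\end{align*}
Here $\kappa$ is the Favard constant for unit spacing, $\kappa^+>\kappa$ is its analogue on a half-line, $\mu(R)$ is the largest mass that an input of rate at least $R$ can put on $\{0,1\}$, and $h_\alpha$ is R\'enyi differential entropy. Equal spacing is therefore strictly suboptimal. On the amplitude-constrained additive white Gaussian noise (AWGN) channel, the ratio of the two limits tends to infinity as $R$ approaches capacity.

Under the same conditions, we find both constants when the samples are taken in Gaussian noise. The loss then has order $(\log m/m)^{\lambda/(2\lambda+1)}$, so the smaller order stated in \cite[Thm.~11]{SV} cannot hold. For $\lambda\le2$ we obtain the same orders, but our general upper and lower constants differ by a factor $2$ without noise and $2^{1/(2\lambda+1)}$ with noise. The noiseless gap closes if the transmitter may give up a vanishing amount of rate.

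The proofs build on several classical ideas. We use optimal recovery \cite{MRW} and the extremal properties of Euler splines \cite{Tikhomirov,Schoenberg,Vainikko}. The R\'enyi entropy enters as it does in Zador's quantization formula \cite{Zador}, except that the distribution is now a least favorable one. For noisy samples we use the extremal problem behind the sup-norm constant of Korostelev and Donoho \cite{Korostelev,Donoho}, design-dependent bandwidths as in \cite{Gaiffas}, and a mixture argument from sup-norm testing \cite{LT}. At $R=0$ the problem becomes that of finding the maximum of a function. This was studied for exact samples in \cite{Sukharev,ZL,Pevnyi}, and in Gaussian noise, with an exact constant, by Lepskii \cite{Lepskii}; we claim no priority at that rate. To treat positive rates, we reduce the channel to finitely many intervals in which mass points may be placed freely. We then build two indistinguishable harvesting functions whose optimal energies differ by the full width of the uncertainty. That construction is where $\lambda\ge3$ is needed.

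Sec.~\ref{sec:form} sets up the problem. Sec.~\ref{sec:loss} treats noiseless and then noisy samples. Sec.~\ref{sec:ext} considers rates near capacity and multicast, and Sec.~\ref{sec:conc} concludes. The Appendix compares $\kappa^+$ with $\kappa$.

\section{Problem Formulation}\label{sec:form}
\subsection{Channels and Continuity}
The input alphabet is $[0,1]$, and $W_x$ is the output law for input $x$. Let $I(P)$ be the mutual information, in nats, for input distribution $P$. It is concave in $P$. Throughout the paper we assume:
\begin{itemize}
\item[(A1)] $I$ is finite and continuous under weak convergence of $P$.
\item[(A2)] $R$ is fixed and $0\le R<\Cm:=\max_PI(P)$.
\end{itemize}
Then $\A:=\{P:I(P)\ge R\}$ is convex and compact. Assumption (A1) holds for the AWGN channel \cite{Smith} and for finite-output channels with continuous transition probabilities. The weak continuity of $x\mapsto W_x$ assumed in \cite{SV} gives only lower semicontinuity of $I$. That weaker property suffices for all lower bounds on the losses in Sec.~\ref{sec:loss}.

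Fix an integer $\lambda\ge1$ and $K>0$. As in \cite{SV}, harvesting functions belong to
\[
\Gamma^K=\{\beta\in\mathcal W^\lambda_\infty[0,1]:\|\beta^{(i)}\|_\infty\le K,\ 0\le i\le\lambda\}.
\]
A bound on $f^{(\lambda)}$ always presumes that $f^{(\lambda-1)}$ is locally absolutely continuous. We use two standard facts.
\begin{itemize}
\item[(D1)] On an interval of unit length, $\|f^{(i)}\|_\infty\le c_\lambda(\|f\|_2+\|f^{(\lambda)}\|_\infty)$ for $i\le\lambda$. If $\|f\|_\infty\to0$ while $\|f^{(\lambda)}\|_\infty$ stays bounded, then $\|f^{(i)}\|_\infty\to0$ for $i<\lambda$.
\item[(D2)] If $\|f^{(\lambda)}\|_\infty\le1$ on an interval and each point is within distance $d$ of $\lambda$ distinct zeros of $f$, then $\|f^{(i)}\|_\infty\le(2d)^{\lambda-i}$ by Rolle's theorem.
\end{itemize}

\subsection{Sampling and Losses}
For a bounded Borel function $f$ and a set $\mathcal F$ of such functions, let
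\[
B_f(R)=\sup_{P\in\A}\int f\,dP,\qquad B_{\mathcal F}(R)=\sup_{P\in\A}\inf_{f\in\mathcal F}\int f\,dP.
\]
A \emph{design} is a list $\mathbf x=(x_0,\dots,x_{m-1})$ of points of $[0,1]$ fixed in advance, with repetition allowed. The \emph{quantile design} of a continuous positive probability density $\rho$ on $[0,1]$ is given by $\int_0^{x_i}\rho=i/(m-1)$. The \emph{regular design} is the case $\rho=1$.

For noiseless samples, let $\Gamma(\beta,\mathbf x)$ be the set of functions in $\Gamma^K$ that equal $\beta$ on $\mathbf x$, and put
\begin{equation}\label{eq:loss}
\DE(R;\mathbf x)=\sup_{\beta\in\Gamma^K}\big[B_\beta(R)-B_{\Gamma(\beta,\mathbf x)}(R)\big].
\end{equation}
For noisy samples we observe $T_i=\beta(x_i)+Z_i$, where the $Z_i$ are independent $\mathcal N(0,\sigma^2)$ and $\sigma>0$ is fixed. Put
\[
\DN(R;\mathbf x)=\inf_{\hat\beta}\sup_{\beta\in\Gamma^K}\EE\,|B_\beta(R)-B_{\hat\beta}(R)|,
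\]
where $\hat\beta$ ranges over all estimators. For the regular design these are the losses $\DE(R)$ and $\DN(R)$ of \cite{SV}. Their infima over all designs of size $m$ are written $\DE^*(R)$ and $\DN^*(R)$.

\subsection{Constants}
Three constants depend only on $\lambda$. The Euler spline
\[
E(t)=\frac4{\pi^{\lambda+1}}\sum_{j\ge0}\frac{(-1)^{j\lambda}\sin((2j+1)\pi t)}{(2j+1)^{\lambda+1}}
\]
vanishes on $\mathbb Z$ and has $E^{(\lambda)}(t)=\operatorname{sgn}\sin(\pi t+\lambda\pi/2)$. Let $\kappa=E(1/2)=\|E\|_\infty$, which equals $\frac12,\frac18,\frac1{24},\frac5{384}$ for $\lambda=1,2,3,4$. The sharp error bound for cardinal spline interpolation \cite{Vainikko} gives
\begin{equation}\label{eq:favard}
\|F\|_\infty\le\kappa\|F^{(\lambda)}\|_\infty\quad\text{for every $F:\mathbb R\to\mathbb R$ that vanishes on $\mathbb Z$.}
\end{equation}
The other two constants are
\begin{align*}
\kappa^+&=\sup\{\|F\|_\infty:\ F:[0,\infty)\to\mathbb R,\ \|F^{(\lambda)}\|_\infty\le1,\ F(0)=F(1)=\dots=0\},\\
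A&=\sup\{F(0):\ F:\mathbb R\to\mathbb R,\ \|F^{(\lambda)}\|_\infty\le1,\ \|F\|_2\le1\}.
\end{align*}
They are finite by (D2) and (D1), and $\kappa^+\ge\kappa$. We also set
\[
\theta=2\ \text{ if }\lambda\ge3,\qquad\theta=1\ \text{ if }\lambda\le2.
\]
The channel enters through
\[
\mu(R)=\sup_{P\in\A}P(\{0,1\}),\qquad V_s(R)=\sup_{P\in\A}\Big(\int_0^1p^{1/(1+s)}\,dx\Big)^{1+s}\quad(s>0),
\]
where $p$ is the density of the absolutely continuous part of $P$. Both lie in $(0,1]$, since a small multiple of any distribution can be mixed into one with $I>R$. The histograms in the proof of Lem.~\ref{lem:test} show that the second supremum may be restricted to absolutely continuous $P$. Thus $V_s(R)=\exp(s\sup_{P\in\A}h_{1/(1+s)}(P))$, where $h_\alpha(P)=(1-\alpha)^{-1}\log\int p^\alpha$.

\section{Sampling Loss in Energy}\label{sec:loss}
This section proves the main results. We first isolate what is needed from the channel, since it is the same with and without noise.

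\begin{defi}
A \emph{test system} consists of disjoint closed intervals $J_1,\dots,J_k\subset[0,1]$ of a common length $\ell>0$, with $k\ge2$, $0\in J_1$ and $1\in J_k$, and a probability vector $(P_j)$ such that $\sum_jP_j\delta_{a_j}\in\A$ for all choices of $a_j\in J_j$.
\end{defi}

\begin{lem}\label{lem:test}
Let $s>0$ and $0<\eps<1$.
\begin{enumerate}
\item[(a)] Some test system satisfies $\sum_jP_j(\ell/n_j)^s\ge(1-\eps)V_s(R)(\sum_jn_j)^{-s}$ for all real $n_1,\dots,n_k>0$.
\item[(b)] Some test system satisfies $P_1+P_k\ge\mu(R)-\eps$.
\item[(c)] Some smooth positive probability density $\rho$ satisfies $B_{\rho^{-s}}(R)\le V_s(R)+\eps$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Fix $P^\circ$ with $I(P^\circ)>R$. For $P\in\A$ and $0<\eta<1$, put $\tilde P=(1-\eta)P+\eta P^\circ$, so that $I(\tilde P)>R$. Partition $[0,1]$ into consecutive intervals $S_1,\dots,S_k$ and let $P_j=\tilde P(S_j)$. Any distribution with these same masses is within Wasserstein distance $\max_j|S_j|$ of $\tilde P$. So if the intervals are short enough, all such distributions lie in $\A$. With $\alpha=1/(1+s)$, H\"older's inequality and its equality case give
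\begin{equation}\label{eq:holder}
\inf_{n_j>0,\ \sum n_j=1}\ \sum_jP_j\Big(\frac{|S_j|}{n_j}\Big)^s=\Big(\sum_jP_j^\alpha|S_j|^{1-\alpha}\Big)^{1+s}.
\end{equation}
By Jensen's inequality, the right side is at least $(1-\eta)(\int p^\alpha)^{1+s}$. It is at most $V_s(R)$, because the histogram with density $P_j/|S_j|$ on $S_j$ lies in $\A$.

For (a) and (b), take $|S_j|=1/k$ and closed intervals $J_j\subset S_j$ of length $(1-\eta)/k$, with $0\in J_1$ and $1\in J_k$. Choose $\eta$ small and $P$ nearly optimal for $V_s(R)$ or for $\mu(R)$, respectively.

For (c), let $\mathcal U$ be the convex set of continuous $u>0$ with $\int u^{-1/s}\le1$. As $\A$ is compact and convex, the minimax theorem \cite{Sion} yields
\[
\inf_{u\in\mathcal U}B_u(R)=\sup_{P\in\A}\inf_{u\in\mathcal U}\int u\,dP.
\]
Given $P$, choose the partition above so that its interior endpoints are not atoms of $\tilde P$. If $\sum n_j=1$, the step function equal to $(|S_j|/n_j)^s$ on $S_j$ is a bounded limit of members of $\mathcal U$ away from those endpoints. Hence \eqref{eq:holder} gives $(1-\eta)\inf_u\int u\,dP\le\inf_u\int u\,d\tilde P\le V_s(R)$. It follows that $\inf_uB_u(R)\le V_s(R)$. For a nearly optimal $u$, the density $\rho\propto u^{-1/s}$ has $\rho^{-s}\le u$. Approximating it uniformly by smooth densities proves (c).
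\end{IEEEproof}

\subsection{Noiseless Samples}
The next lemma supplies the upper bounds.

\begin{lem}\label{lem:upper}
Let $\mathbf x$ be the quantile design of $\rho$. Put $w=\kappa\rho^{-\lambda}$ on $(0,1)$ and $w=\kappa^+\rho^{-\lambda}$ on $\{0,1\}$. Then
\[
\limsup_{m\to\infty}m^\lambda\DE(R;\mathbf x)\le2KB_w(R).
\]
\end{lem}
\begin{IEEEproof}
Let $r_m(y)$ be the supremum of $f(y)$ over all $f$ that vanish on $\mathbf x$ and have $\|f^{(\lambda)}\|_\infty\le1$. Two members of $\Gamma^K$ with equal samples differ by at most $2Kr_m$ pointwise. Thus $\DE(R;\mathbf x)\le2KB_{r_m}(R)$. By (D2), $m^\lambda r_m$ is uniformly bounded for $m>\lambda$. We claim that
\begin{equation}\label{eq:local}
y_m\to y\quad\Longrightarrow\quad\limsup m^\lambda r_m(y_m)\le w(y).
\end{equation}
Let $f_m$ attain $r_m(y_m)$ up to $o(m^{-\lambda})$, and let $x_{i_m}$ be a design point nearest to $y_m$. With $h=1/(m\rho(y))$, set $F_m(t)=h^{-\lambda}f_m(x_{i_m}+ht)$, extended to $\mathbb R$ with zero $\lambda$th derivative. The rescaled point $(y_m-x_{i_m})/h$ stays bounded. For each fixed $j$ such that $x_{i_m+j}$ exists, $(x_{i_m+j}-x_{i_m})/h\to j$.

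Pass to a subsequence that attains the upper limit and on which each of $i_m$ and $m-1-i_m$ is constant or tends to infinity. By (D2) and the Arzel\`a--Ascoli theorem, we may also assume $F_m\to F$ locally uniformly, with $\|F^{(\lambda)}\|_\infty\le1$. The limit vanishes on $\mathbb Z$, or on the integers of a half-line that has an integer endpoint and contains the limit points of the rescaled $y_m$. The second case requires $y\in\{0,1\}$. So \eqref{eq:favard} and the definition of $\kappa^+$ prove \eqref{eq:local}.

Now choose $P^{(m)}\in\A$ attaining $B_{r_m}(R)$ up to $o(m^{-\lambda})$. Every subsequence has a further subsequence converging to some $P\in\A$. Realize these laws by almost surely convergent random variables. The reverse Fatou lemma and \eqref{eq:local} then give $\limsup\int m^\lambda r_m\,dP^{(m)}\le\int w\,dP\le B_w(R)$ along that subsequence.
\end{IEEEproof}

A bump that vanishes on the samples can be compared with the zero function, but this gives only half of the constant above. For $\lambda\ge3$ we recover the other half by adding a smooth background whose derivatives are negligible.

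\begin{lem}\label{lem:double}
Fix a test system and a design $\mathbf x$ for each $m$. Suppose $f=\sum_jf_j\in\mathcal W^\lambda_\infty[0,1]$, depending on $m$, vanishes on $\mathbf x$ and satisfies $\|f\|_\infty\to0$ and $\|f^{(\lambda)}\|_\infty\le1+o(1)$. Suppose each $f_j$ vanishes outside $J_j$ and at both endpoints of $J_j$, and has a positive maximum. Then
\[
\DE(R;\mathbf x)\ge(\theta K-o(1))\sum_jP_j\max f_j.
\]
\end{lem}
\begin{IEEEproof}
Let $a_j$ maximize $f_j$; it is interior to $J_j$. By (D1), $\|f^{(i)}\|_\infty\to0$ for $i<\lambda$. If $\lambda\le2$, put $\beta_-=0$ and $\beta_+=cf$, with $c$ chosen below.

If $\lambda\ge3$, fix smooth functions $\chi_j\ge0$, independent of $m$, with $\sum_j\chi_j=1$ and $\chi_j=1$ on $J_j$. Define
\[
g(x)=\sum_j\chi_j(x)\Big[f(a_j)-\tfrac12\|f''\|_\infty(x-a_j)^2\Big],\qquad\beta_\pm=c\,(g\pm f).
\]
Since $f'(a_j)=0$, each bracket is at most $f(x)$. Therefore $g\le f$ and $g(a_j)=f(a_j)$. Since $2<\lambda$, the coefficients of each bracket tend to zero. Therefore $\|g^{(i)}\|_\infty\to0$ for all $i\le\lambda$.

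In both cases $\beta_\pm\in\Gamma^K$ for some $c=K-o(1)$. The two functions have equal samples, $\beta_-\le0$ everywhere, and $\beta_+(a_j)=\theta cf(a_j)$. Hence $B_{\Gamma(\beta_+,\mathbf x)}(R)\le0$, whereas the input $\sum_jP_j\delta_{a_j}$ gives $B_{\beta_+}(R)\ge\theta c\sum_jP_jf(a_j)$.
\end{IEEEproof}

The functions in all our lower bounds tend to zero uniformly. Adding $K/2$ makes them positive and changes no loss. We can now state the sharp form of \cite[Thm.~4]{SV}.

\begin{thm}[Regular design]\label{thm:regular}
Assume (A1) and (A2), and let $L(R)=\kappa+(\kappa^+-\kappa)\mu(R)$. Then
\[
\theta KL(R)\le\liminf_{m\to\infty}m^\lambda\DE(R)\le\limsup_{m\to\infty}m^\lambda\DE(R)\le2KL(R).
\]
In particular, $m^\lambda\DE(R)\to2KL(R)$ for $\lambda\ge3$.
\end{thm}
\begin{IEEEproof}
The upper bound is Lem.~\ref{lem:upper} with $\rho=1$.

For the lower bound, take the test system of Lem.~\ref{lem:test}(b) and put $h=1/(m-1)$. Choose $F$ as in the definition of $\kappa^+$ with $F(t_0)>\kappa^+-\eps>0$ at some $t_0$. Let
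\[
f_1(x)=\eta_1(x)h^\lambda F\Big(\frac xh\Big),\quad f_k(x)=\eta_k(x)h^\lambda F\Big(\frac{1-x}h\Big),\quad f_j(x)=\eta_j(x)h^\lambda E\Big(\frac xh\Big)\ \ (1<j<k).
\]
Here $\eta_j:[0,1]\to[0,1]$ is a fixed smooth function supported in $J_j$ and equal to one on a subinterval. That subinterval contains $0$ for $j=1$ and contains $1$ for $j=k$. Each $f_j$ vanishes on the design. By (D2) and Leibniz's rule, $\|f_j^{(\lambda)}\|_\infty\le1+O(h)$. For large $m$,
\[
\sum_jP_j\max f_j\ge h^\lambda\big[\kappa+(\kappa^+-\kappa)(P_1+P_k)-\eps\big].
\]
Apply Lem.~\ref{lem:double} and let $\eps\to0$.
\end{IEEEproof}

Thus the order $m^{-\lambda}$ is tight for every $\lambda\ge1$ at every rate below capacity, without the conditions of \cite[Thm.~7]{SV}. To handle arbitrary designs we need the following form of Tikhomirov's lower bound for widths \cite{Tikhomirov}. We include its classical proof.

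\begin{lem}\label{lem:width}
Given $n$ points in a closed interval $J$ of length $\ell$, there is $f\in\mathcal W^\lambda_\infty(\mathbb R)$ supported in $J$ and vanishing at these points, with $\|f^{(\lambda)}\|_\infty\le1$ and $\max f=\|f\|_\infty\ge\kappa(\ell/(n+\lambda+2))^\lambda$.
\end{lem}
\begin{IEEEproof}
Let $N\in\{n+\lambda+1,n+\lambda+2\}$ be even. The $\ell$-periodic $C^{\lambda-1}$ splines of degree $\lambda$ with $N$ equally spaced knots per period form a space of dimension $N$. So a nonzero member $f$ vanishes at the given points and has a zero of order $\lambda$ at the endpoints of $J$. Normalize it so that $\|f^{(\lambda)}\|_\infty=1$ and $\max f=\|f\|_\infty$.

The space contains a rescaled Euler spline $\tilde E$ with $|\tilde E^{(\lambda)}|=1$ that alternates $N$ times per period between $\pm\kappa(\ell/N)^\lambda$. Suppose $\|f\|_\infty<\kappa(\ell/N)^\lambda$. Then both $\tilde E\pm f$ have at least $N$ sign changes per period, and by Rolle's theorem so do their $\lambda$th derivatives. These derivatives are constant on each of $N$ arcs, and one of them is zero on an arc. This is a contradiction. Finally, restrict $f$ to $J$ and extend it by zero.
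\end{IEEEproof}

\begin{thm}[Optimal design]\label{thm:optimal}
Assume (A1) and (A2). Then
\[
\theta K\kappa V_\lambda(R)\le\liminf_{m\to\infty}m^\lambda\DE^*(R)\le\limsup_{m\to\infty}m^\lambda\DE^*(R)\le2K\kappa V_\lambda(R).
\]
In particular, $m^\lambda\DE^*(R)\to2K\kappa V_\lambda(R)$ for $\lambda\ge3$.
\end{thm}
\begin{IEEEproof}
Take $\rho$ from Lem.~\ref{lem:test}(c) with $s=\lambda$. Multiply it by a continuous function with values in $[1,(\kappa^+/\kappa)^{1/\lambda}]$ that takes the larger value at $0$ and $1$ and equals one outside small neighborhoods of these points. Then renormalize. If the neighborhoods are small enough, the function $w$ of the new density is at most $(1+\eps)\kappa\rho^{-\lambda}$ everywhere. Lem.~\ref{lem:upper} gives the upper bound as $\eps\to0$.

For the lower bound, take the test system of Lem.~\ref{lem:test}(a) and any sequence of designs. Let
\begin{equation}\label{eq:nj}
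n_j=\#\{i:x_i\in J_j\}+\eps\ell m,\qquad\text{so that}\quad\sum_jn_j\le(1+\eps)m.
\end{equation}
Once $\eps\ell m\ge\lambda+2$, we can scale down the functions of Lem.~\ref{lem:width} to obtain $f_j$ with $\max f_j=\|f_j\|_\infty=\kappa(\ell/n_j)^\lambda$, which tends to zero. Lem.~\ref{lem:double} gives
\[
\DE(R;\mathbf x)\ge(\theta K-o(1))\,\kappa\,(1-\eps)V_\lambda(R)\,((1+\eps)m)^{-\lambda}.
\]
Let $m\to\infty$ and then $\eps\to0$.
\end{IEEEproof}

For example, $\DE^*(R)\sim KV_3(R)/(12m^3)$ when $\lambda=3$. For every $\lambda\ge3$ the regular design is strictly suboptimal, because $\mu(R)>0$, $V_\lambda(R)\le1$, and $\kappa^+>\kappa$ by Prop.~\ref{prop:half}.

The condition $\lambda\ge3$ cannot be dropped from the two limits, as the next result shows.

\begin{prop}\label{prop:low}
Assume (A1) and (A2), and let $\lambda\le2$. There are $\eta_m\ge0$ tending to zero such that, if $B_{\Gamma(\beta,\mathbf x)}(R)$ is replaced by $B_{\Gamma(\beta,\mathbf x)}(R-\eta_m)$ in \eqref{eq:loss}, then
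\[
m^\lambda\DE(R)\to K\kappa,\qquad m^\lambda\DE^*(R)\to K\kappa V_\lambda(R).
\]
For the AWGN channel with noise variance $\nu$, one may take $\eta_m=0$ if $\lambda=1$, or if $\lambda=2$ and $\nu\ge1/4$.
\end{prop}
\begin{IEEEproof}
Linear interpolation of $f$ across a gap of length $h$ has error at most $\kappa h^\lambda\|f^{(\lambda)}\|_\infty$. In particular $\kappa^+=\kappa$. The lower bounds above hold for every $\eta_m$, since $\beta_-=0$.

Take the quantile design of $\rho$, and let $P$ attain $B_\beta(R)$. Round $X\sim P$ at random to one of its two neighboring design points so that the conditional mean is $X$. Call the resulting law $P'$. All members of $\Gamma(\beta,\mathbf x)$ have the same integral under $P'$, namely the $P$-integral of the piecewise linear interpolant of $\beta$. The gap containing $x$ has length $(1+o(1))/(m\rho(x))$ uniformly, so this integral is at least
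\[
B_\beta(R)-(1+o(1))K\kappa m^{-\lambda}B_{\rho^{-\lambda}}(R).
\]
Let $\eta_m$ be the modulus of continuity of $I$ at Wasserstein distance $m^{-1/2}$. Then $I(P')\ge R-\eta_m$ for large $m$. Taking $\rho=1$, or $\rho$ from Lem.~\ref{lem:test}(c), proves the first claim.

For the AWGN channel, let $q$ be the output density under $P'$ and put $d(x)=D(W_x\|q)$. Since the input lies in $[0,1]$,
\[
(-\log q)''(y)=\nu^{-1}-\nu^{-2}\operatorname{Var}(X\mid Y=y)\ge-c,\qquad c:=\Big(\frac1{4\nu^2}-\frac1\nu\Big)_+ .
\]
Averaging over the channel noise gives $d''\ge-c$. If $h$ is the largest gap, the rounding has conditional variance at most $h^2/4$, so
\[
I(P')=\int d\,dP'\ge\int d\,dP-ch^2/8\ge I(P)-ch^2/8.
\]
No rate is lost when $\nu\ge1/4$. Otherwise, mixing in $P^\circ$ with weight $O(m^{-2})$ restores rate $R$. This costs $O(m^{-2})$ in energy, which is negligible for $\lambda=1$.
\end{IEEEproof}

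\subsection{Noisy Samples}
Put
\[
\gamma=\frac\lambda{2\lambda+1},\qquad\tau^2=\frac{2\sigma^2\log m}{2\lambda+1},\qquad h_0=\Big(\frac{\tau^2}m\Big)^{1/(2\lambda+1)},\qquad\psi_m=h_0^\lambda=\Big(\frac{\tau^2}m\Big)^\gamma.
\]
Note that $(mh_0)^{-1/2}=\psi_m/\tau=o(\psi_m)$. Part (a) of the next lemma is the duality between kernels and optimal recovery used in \cite{Donoho}. Part (b) adapts the construction in Lem.~\ref{lem:double}.

\begin{lem}\label{lem:kernel}
Let $0<\eps<1$. For all large $d$ the following hold.
\begin{enumerate}
\item[(a)] There are $b>0$ and $\phi\in C_c^\infty(-d,d)$ with $b+\|\phi\|_2\le A+\eps$ such that $|F(0)-\int\phi F|\le b\|F^{(\lambda)}\|_\infty$ for all $F\in\mathcal W^\lambda_\infty[-d,d]$.
\item[(b)] There are $U_0,U_1$ supported in $(-d,d)$ with $\|U_i^{(\lambda)}\|_\infty\le1$, $U_0\le0$, $\|U_1-U_0\|_2\le\theta$, and $U_1(0)\ge(1-\eps)\theta A$.
\end{enumerate}
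\end{lem}
\begin{IEEEproof}
(a) Define $A_d$ like $A$, with $[-d,d]$ in place of $\mathbb R$. By (D1) and the Arzel\`a--Ascoli theorem, $A_d\to A$. Consider the pairs $(F,F^{(\lambda)})$ as a subspace of $L_2\times L_\infty$ with the maximum of the two norms. On it the functional $F(0)$ has norm $A_d$. The Hahn--Banach theorem gives $F(0)=\int\phi F+\Lambda(F^{(\lambda)})$ with $\|\phi\|_2+\|\Lambda\|=A_d$. Approximate $\phi$ in $L_2$ by a function in $C_c^\infty(-d,d)$ with the same moments of order less than $\lambda$. By Taylor's theorem, the inequality then holds with $b$ arbitrarily close to $\|\Lambda\|$.

(b) Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-1,1)$ and equal to one near zero. A nearly extremal function for $A$ has bounded derivatives by (D1). Multiply it by a wide dilate of $\chi$, scale it by a factor close to one, and translate its maximum to zero. This gives a compactly supported $F$ with $\|F^{(\lambda)}\|_\infty\le1$, $\|F\|_2\le1$, and $F(0)=\max F\ge(1-\eps/2)A$. For $\lambda\le2$ take $U_0=0$ and $U_1=F$. For $\lambda\ge3$ let
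\[
G(t)=\chi(t/d)\big(F(0)-\tfrac12\|F''\|_\infty t^2\big).
\]
For large $d$ we have $G\le\chi(\cdot/d)F=F$, $G(0)=F(0)$, and $\|G^{(\lambda)}\|_\infty=O(d^{2-\lambda})$. Take $U_0$ and $U_1$ to be $G-F$ and $G+F$, each divided by $1+\|G^{(\lambda)}\|_\infty$.
\end{IEEEproof}

\begin{thm}[Gaussian measurement noise]\label{thm:noisy}
Assume (A1) and (A2). Then
\[
\frac A2(\theta K)^{\frac1{2\lambda+1}}\le\liminf_{m\to\infty}\frac{\DN(R)}{\psi_m}\le\limsup_{m\to\infty}\frac{\DN(R)}{\psi_m}\le\frac A2(2K)^{\frac1{2\lambda+1}}.
\]
The same holds for $\DN^*(R)$ with both bounds multiplied by $V_\gamma(R)$. In particular, for $\lambda\ge3$,
\[
\DN(R)\sim\frac A2(2K)^{\frac1{2\lambda+1}}\Big(\frac{2\sigma^2\log m}{(2\lambda+1)m}\Big)^{\frac\lambda{2\lambda+1}},\qquad\frac{\DN^*(R)}{\DN(R)}\to V_\gamma(R).
\]
\end{thm}
\begin{IEEEproof}
\emph{Upper bound.} Take the quantile design of a smooth positive density $\rho$, and take $b,\phi,d$ from Lem.~\ref{lem:kernel}(a). Put
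\[
h(x)=h_0\,(4K^2\rho(x))^{-1/(2\lambda+1)},\qquad u=2Kh^\lambda=(2K)^{1-2\gamma}\psi_m\rho^{-\gamma},\qquad H=d\max h.
\]
For $x\in[H,1-H]$ define
\[
\tilde\beta(x)=\sum_ic_i(x)T_i,\qquad c_i(x)=\frac{\phi((x_i-x)/h(x))}{(m-1)\rho(x_i)h(x)},\qquad N(x)=\sum_ic_i(x)Z_i.
\]
For any $g$ of bounded variation, $(m-1)^{-1}\sum_ig(x_i)$ differs from $\int g\rho$ by at most $(\operatorname{TV}(g)+\|g\|_\infty)/(m-1)$. In $\EE\tilde\beta(x)$ this error is $O(1/(mh_0))=o(\psi_m)$. So, uniformly in $x$ and $\beta\in\Gamma^K$,
\begin{equation}\label{eq:bias}
|\EE\tilde\beta(x)-\beta(x)|\le\tfrac b2u(x)+o(\psi_m).
\end{equation}
The same estimate gives $\|c(x)\|_2^2\sim\|\phi\|_2^2/(m\rho(x)h(x))$, that is, $\tau\|c(x)\|_2\sim\|\phi\|_2u(x)$ uniformly. Differentiating the weights gives $\|c'(x)\|_2=O(\|c(x)\|_2/h_0)$.

The smooth Gaussian process $\xi=N/(\sigma\|c\|_2)$ has unit variance. Hence $\xi'(x)$ is independent of $\xi(x)$, and $\EE|\xi'(x)|=O(1/h_0)$. With $t=\tau/\sigma$ we have $\mathbb P(\xi(x)>t)\le m^{-1/(2\lambda+1)}=O(h_0)$. Therefore
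\[
\EE\sup_x(\xi(x)-t)_+\le\EE|\xi(H)|+\int_H^{1-H}\EE|\xi'(x)|\,\mathbb P(\xi(x)>t)\,dx=O(1).
\]
Since $\|c\|_2=o(\psi_m)$, it follows that
\begin{equation}\label{eq:noise}
\EE\sup_x\big(N(x)-\|\phi\|_2u(x)\big)_+=o(\psi_m),\qquad\sup_x\EE|N(x)|=o(\psi_m).
\end{equation}

On $[0,H)$ use the same formulas with bandwidth $\eta h_0$ and a smooth kernel supported in $(0,1)$ that reproduces polynomials of degree less than $\lambda$. The bias is $O(\eta^\lambda\psi_m)+o(\psi_m)$, so \eqref{eq:bias} holds for a small fixed $\eta$. Also
\[
\EE\sup_{[0,H)}|N|\le\EE|N(0)|+\int_0^H\EE|N'(x)|\,dx=O((mh_0)^{-1/2}).
\]
Treat $(1-H,1]$ with the reflected kernel. Now \eqref{eq:bias} and \eqref{eq:noise} hold on all of $[0,1]$.

Let $\check\beta=\tilde\beta-(b/2+\|\phi\|_2)u$ and $D_m=(b+\|\phi\|_2)B_u(R)$. The two estimates give $\EE\sup(\check\beta-\beta)_+=o(\psi_m)$, and thus $\EE(B_{\check\beta}(R)-B_\beta(R))_+=o(\psi_m)$. In the other direction, let $P$ attain $B_\beta(R)$. Then
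\[
B_{\check\beta}(R)\ge\int\check\beta\,dP\ge B_\beta(R)-D_m-\Big|\int N\,dP\Big|-o(\psi_m).
\]
Since $P$ is not random, $\EE|\int N\,dP|=o(\psi_m)$. So the estimator $\hat\beta=\check\beta+D_m/2$ has worst-case loss at most
\[
\tfrac12D_m+o(\psi_m)\le\tfrac12(A+\eps)(2K)^{1-2\gamma}B_{\rho^{-\gamma}}(R)\,\psi_m+o(\psi_m).
\]
Take $\rho=1$, or $\rho$ from Lem.~\ref{lem:test}(c), and note that $1-2\gamma=1/(2\lambda+1)$.

\emph{Lower bound.} Take any sequence of designs, the test system of Lem.~\ref{lem:test}(a) with $s=\gamma$, the numbers $n_j$ of \eqref{eq:nj}, and $U_0,U_1,d$ from Lem.~\ref{lem:kernel}(b). Define $h_j=\Theta(h_0)$ by
\[
\theta^2K^2h_j^{2\lambda+1}n_j=(1-\eps)^2\ell\tau^2,\qquad\text{and let}\quad e_j(a)=K^2h_j^{2\lambda}\sum_{i:\,x_i\in J_j}(U_1-U_0)^2\Big(\frac{x_i-a}{h_j}\Big).
\]
Then $\int_{\mathbb R}e_j\le(1-\eps)^2\ell\tau^2$. By Markov's inequality, $e_j\le(1-\eps)\tau^2$ on a subset of $J_j$ of measure at least $\eps\ell$. Discard its points within $dh_j$ of the ends of $J_j$, and take a maximal $2dh_j$-separated subset $\mathcal S_j$ of the rest. It has $\Omega(1/h_0)$ elements.

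Let
\[
\beta_0(x)=\sum_j\sum_{a\in\mathcal S_j}Kh_j^\lambda U_0\Big(\frac{x-a}{h_j}\Big).
\]
For $\mathbf a\in\prod_j\mathcal S_j$, form $\beta_{\mathbf a}$ by replacing $U_0$ with $U_1$ in the $k$ terms centered at $a_1,\dots,a_k$. The terms have disjoint supports, so all these functions lie in $\Gamma^K$ for large $m$. Moreover $B_{\beta_0}(R)\le0$, while
\begin{equation}\label{eq:gap}
B_{\beta_{\mathbf a}}(R)\ge\sum_jP_jKh_j^\lambda U_1(0)\ge D'_m:=(1-\eps)^{1+2\gamma}A(\theta K)^{1-2\gamma}\psi_m\sum_jP_j\Big(\frac{m\ell}{n_j}\Big)^\gamma.
\end{equation}

We show that the uniform mixture of the $\beta_{\mathbf a}$ cannot be told from $\beta_0$. Its likelihood ratio is $\Lambda=\prod_j\Lambda_j$, where $\Lambda_j=|\mathcal S_j|^{-1}\sum_{a\in\mathcal S_j}Y_a$ and $Y_a$ is the likelihood ratio for the single replacement at $a$. Under $\beta_0$ the $Y_a$ are independent with mean one. Under the replacement, $\log Y_a$ is normal with mean
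\[
\frac{e_j(a)}{2\sigma^2}\le\frac{(1-\eps)\log m}{2\lambda+1}
\]
and variance twice its mean. Put $M=m^{(1-\eps/2)/(2\lambda+1)}$. Chebyshev's inequality gives $\EE_0[Y_a\mathbf 1\{Y_a>M\}]\to0$ uniformly in $a$. The average of $Y_a\mathbf 1\{Y_a\le M\}$ over $\mathcal S_j$ has variance at most $M/|\mathcal S_j|\to0$. Thus $\EE_0|\Lambda-1|\le\sum_j\EE_0|\Lambda_j-1|\to0$.

For any estimator write $\hat B=B_{\hat\beta}(R)$. Twice its worst-case loss is at least
\[
\EE_0\big[\hat B_++\Lambda\,(D'_m-\hat B)_+\big]\ge D'_m\,\EE_0\min(1,\Lambda)=(1-o(1))D'_m.
\]
The last sum in \eqref{eq:gap} is at least $(1-\eps)(1+\eps)^{-\gamma}V_\gamma(R)$ for every design. For the regular design it tends to $(1+\eps)^{-\gamma}$. Letting $\eps\to0$ completes the proof.
\end{IEEEproof}

For every $\lambda\ge1$, the lower bound contradicts the order $O(m^{-(\lambda+1)/(2\lambda+3)})$ stated in \cite[Thm.~11]{SV}. There are two reasons for the difference. First, that exponent belongs to functions with $\lambda+1$ bounded derivatives. Second, the argument there bounds the error for each fixed input distribution, whereas the distribution attaining $B_{\hat\beta}(R)$ depends on the noise. The second effect produces the logarithm.

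\section{Sampling Loss Near Capacity and in Multicast}\label{sec:ext}
If the uniform input supports rate $R$, then $V_s(R)=1$. Near capacity, good sample placement matters much more. Let $P^*$ achieve $\Cm$, let $Q^*$ be its output law, and put $v(x)=\Cm-D(W_x\|Q^*)$. We recall three standard facts \cite{PW}. First, $v\ge0$ and $\int v\,dP^*=0$. Second, if $P$ has output law $Q$, then
\begin{equation}\label{eq:golden}
I(P)=\Cm-\int v\,dP-D(Q\|Q^*).
\end{equation}
Third, $D((1-t)Q^*+tQ\|Q^*)=o(t)$ as $t\downarrow0$ whenever $D(Q\|Q^*)<\infty$.

\begin{prop}\label{prop:cap}
Assume (A1) and $\Cm>0$. For every $s>0$,
\[
\lim_{R\uparrow\Cm}\frac{V_s(R)}{\Cm-R}=\Big(\int_0^1v^{-1/s}\,dx\Big)^s\in(0,\infty].
\]
If $v>0$ almost everywhere, then $V_s(R)\to0$ as $R\uparrow\Cm$.
\end{prop}
\begin{IEEEproof}
For $\delta>0$ let $M_\delta=\int_0^1(v+\delta)^{-1/s}$. By \eqref{eq:golden}, every $P\in\A$ has $\int v\,dP\le\Cm-R$. H\"older's inequality then gives
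\[
V_s(R)\le(\Cm-R+\delta)M_\delta^s.
\]
Letting $\delta\downarrow0$ bounds the upper limit. Taking $\delta=\Cm-R$ gives $V_s(R)\le2(\int(\delta/(v+\delta))^{1/s})^s$, and dominated convergence proves the last claim.

For the lower limit, fix $\delta$ and let $P_\delta$ have density proportional to $(v+\delta)^{-1-1/s}$. Put $t=(\Cm-R)/\int(v+\delta)\,dP_\delta$ and $P=(1-t)P^*+tP_\delta$. By the three facts, $I(P)=R+t\delta-o(t)\ge R$ when $R$ is close to $\Cm$. The component $tP_\delta$ alone gives $V_s(R)\ge(\Cm-R)M_\delta^s$. Let $R\uparrow\Cm$ and then $\delta\downarrow0$.
\end{IEEEproof}

For the AWGN channel, $D(W_x\|Q^*)$ is real analytic in $x\in\mathbb R$ and unbounded, so $v$ has finitely many zeros in $[0,1]$. The constants for the optimal designs therefore tend to zero as $R\uparrow\Cm$, with or without measurement noise. By Thms.~\ref{thm:regular} and \ref{thm:noisy}, those for the regular design stay bounded away from zero.

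In multicast, one codebook must support rate $R$ on finitely many channels with mutual informations $I_1,I_2,\dots$. Each receiver has its own harvesting function in $\Gamma^K$, and the energy loss of \cite[Sec.~IV]{SV} is the largest loss among the receivers.

\begin{cor}
Suppose each $I_l$ satisfies (A1), $0\le R<\max_P\min_lI_l(P)$, and any measurement noise is independent across receivers. Then Thms.~\ref{thm:regular}, \ref{thm:optimal}, and \ref{thm:noisy} hold for the multicast energy losses, with $I=\min_lI_l$ in the definitions of $\mu$ and $V_s$.
\end{cor}
\begin{IEEEproof}
Those proofs use only concavity and continuity of $I$, and a finite minimum preserves both. Apply the upper bounds to each receiver. Apply the lower bounds to one receiver, with the other harvesting functions held fixed.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
For $\lambda\ge3$, rates below capacity, and continuous mutual information, we have found the leading term of the worst-case energy loss. The results cover regular and optimal non-adaptive designs, with exact samples or Gaussian measurement noise. With optimal sampling, the channel affects the leading term only through a constrained maximum of R\'enyi entropy.

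Some cases are not settled here. For $\lambda\le2$, the constant is determined only within a factor of at most two outside the cases of Prop.~\ref{prop:low}. We have not treated the rate $R=\Cm$ itself, or sample points chosen adaptively.

\section*{Appendix}
We compare the half-line constant with the Favard constant. The second claim shows that, for a fixed channel and rate, the ratio of the limits in Thms.~\ref{thm:regular} and \ref{thm:optimal} grows at least exponentially in $\lambda$.

\begin{prop}\label{prop:half}
For $\lambda\ge3$ we have $\kappa^+>\kappa$. As $\lambda\to\infty$, $\kappa^+/\kappa\ge(\pi/(\pi-1))^{\lambda-o(\lambda)}$.
\end{prop}
\begin{IEEEproof}
Suppose $\lambda\ge3$ and $\kappa^+=\kappa$. For $n\ge\lambda$, let $r_n$ be the supremum of $F(1/2)$ over all $F$ on $[0,n]$ that vanish at the integers and have $\|F^{(\lambda)}\|_\infty\le1$. By (D2) and compactness, $\limsup r_n\le\kappa$. The Hahn--Banach theorem gives weights $c_i$ with $|F(1/2)-\sum_{i=0}^nc_iF(i)|\le r_n\|F^{(\lambda)}\|_\infty$ for every $F$. By Taylor's formula this error equals $\int G_nF^{(\lambda)}$, where
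\[
G_n(t)=\frac{(1/2-t)_+^{\lambda-1}-\sum_ic_i(i-t)_+^{\lambda-1}}{(\lambda-1)!}
\]
vanishes outside $[0,n]$ and has $\|G_n\|_1\le r_n$. Taking $F=E$ gives $\int G_nE^{(\lambda)}=\kappa$. So the nonnegative functions $|G_n|-G_nE^{(\lambda)}$ tend to zero in $L_1$.

The $G_n$ are bounded in $L_1$ and are polynomials of bounded degree between consecutive points of $\frac12\mathbb Z$. A subsequence therefore converges, piece by piece, to a bounded spline $G$ of degree $\lambda-1$. It has simple knots in $\mathbb Z\cup\{1/2\}$ and vanishes on $(-\infty,0]$, and $G^{(\lambda-1)}$ jumps by $(-1)^\lambda$ at $1/2$. Since $G$ is continuous and $|G|=GE^{(\lambda)}$ almost everywhere, $G$ vanishes on $\mathbb Z+\lambda/2$.

The reflection $\tilde G(t)=(-1)^\lambda G(1-t)$ has the same jump at $1/2$. So $G-\tilde G$ is a bounded spline of degree $\lambda-1$, with simple integer knots, that vanishes on $\mathbb Z+\lambda/2$. Such a spline is zero, by the uniqueness theorem for cardinal interpolation \cite{Schoenberg}. Hence $G$ is nonzero, is supported in $[0,1]$, and has at most three knots. But a nonzero compactly supported spline of degree $\lambda-1$ with simple knots needs at least $\lambda+1\ge4$ of them. This contradiction proves the first claim.

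For the second claim, consider
\[
F_n(t)=\frac1{2\pi}\int_{-\pi}^\pi(1+e^{i\omega})^ne^{i\omega(t+1)}\,d\omega=-\frac{n!\,\sin\pi t}{\pi(t+1)\cdots(t+n+1)},\qquad t\ge0.
\]
It vanishes at the nonnegative integers, and $|F_n(1/2)|\ge1/(\pi(n+1)(n+2))$. Since $|1+e^{i\omega}|\le\pi-|\omega|$ on $[-\pi,\pi]$,
\[
\|F_n^{(\lambda)}\|_\infty\le\frac1\pi\int_0^\pi\omega^\lambda(\pi-\omega)^n\,d\omega=\frac{\pi^{\lambda+n}\lambda!\,n!}{(\lambda+n+1)!}.
\]
Take $n=\lfloor\lambda/(\pi-1)\rfloor$. Stirling's formula gives $\kappa^+\ge(\pi-1)^{-\lambda-o(\lambda)}$, whereas $\kappa\sim4\pi^{-\lambda-1}$.
\end{IEEEproof}

\end{document}
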